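\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\MMS}{\mathrm{MMS}}

\title{On Truthful and Neutral Mechanisms without Non-Bossiness:
Fairness for Submodular and Subadditive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic truthful mechanisms that allocate $m$ indivisible goods without payments and may leave goods unallocated. Babaioff and Manaker Morag showed that if such a mechanism is non-bossy and neutral on strict valuations, then for a fixed number of agents it guarantees only an $O(1/m)$ fraction of the maximin share. How much of this impossibility survives when non-bossiness is dropped?

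We show that for two agents the best possible fraction becomes $\Theta(m^{-2/3})$, for each of the classes of coverage, submodular, XOS, and subadditive valuations. For every fixed number $n\geq 3$ of subadditive agents we construct a truthful and neutral mechanism with guarantee $\Omega(m^{-2/3}/\log^{n-1}m)$. The exponent is again optimal, provided that the requirements also cover profiles in which some agents report the zero valuation. Neutrality is essential for the polynomial loss: without it, two subadditive agents can be guaranteed an $\Omega(1/\log m)$ fraction.
\end{abstract}

\section{Introduction}

When indivisible goods are divided without money, a mechanism has few ways to reward honest reports, and fairness suffers. A standard measure of the loss uses the \emph{maximin share} (MMS) \cite{Bud11}, the value an agent secures by splitting the $m$ goods into $n$ bundles and taking the worst one. If incentives are ignored, agents with submodular valuations can all receive a constant fraction of their MMS \cite{GHSSY18}. We study what can be guaranteed by deterministic mechanisms in which truthful reporting is a dominant strategy. Goods may be left unallocated throughout.

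Babaioff and Manaker Morag \cite{BM24} settled this problem under two more conditions, both imposed on \emph{strict} valuations (those without ties between bundles). A mechanism is \emph{neutral} if it ignores the names of the goods. It is \emph{non-bossy} if a change of report that leaves an agent's own bundle intact leaves all bundles intact. They proved that only \emph{serial-quota} mechanisms remain, in which the agents take turns once, in a fixed order and with fixed quotas. Consequently, for $m\geq n+2$, no fraction of the MMS above $1/\lfloor (m-n+2)/2\rfloor$ can be guaranteed on any class that contains the additive valuations.

Of the two conditions, non-bossiness is the harder to justify \cite{Tho16}, and its removal is proposed in \cite{BM24} as a direction for future work. This is the question we address:

\medskip
\emph{How fair can a truthful and neutral mechanism be, if it is allowed to be bossy?}
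\medskip

A simple example shows that bossiness helps. Let agent 2 reserve her favorite good, and let agent 1 take her favorite set of $q$ other goods. As the reserved good varies, agent 1 takes one of at most $q+1$ sets: her first choice, or one fallback for each good in it. Their union $K$ has at most $q^2+q$ goods and does not depend on the report of agent 2. We can therefore let agent 2 exchange her reserved good for \emph{everything outside $K$}. With subadditive valuations, agent 1 gets about a $q/m$ fraction of her MMS, and agent 2 gets about a $1/q^2$ fraction. For $q\approx m^{1/3}$ both fractions are about $m^{-2/3}$.

This mechanism is crude, and one might expect to improve it by reserving more goods or by offering intermediate quotas. Our main result is that, already for coverage valuations, no truthful and neutral mechanism for two agents improves on it by more than a constant factor.

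\subsection{Our Main Results: An Impossibility and a Matching Mechanism}

Let $\CC_{\neq}$ be the class of strict (weighted) coverage valuations, and let $\CC_0$ be this class together with the zero valuation. Coverage valuations are submodular, so the following impossibility also applies to the submodular, XOS, and subadditive classes.

\begin{theorem}\label{thm:lower}
Fix $n\geq 2$ and let $m$ be sufficiently large. Let $\WW=\CC_{\neq}$ if $n=2$, and $\WW=\CC_0$ if $n\geq 3$. If a mechanism for $n$ agents is truthful, neutral, and $\rho$-MMS on $\WW$, then $\rho<13n\cdot m^{-2/3}$.
\end{theorem}

For two agents the conditions are imposed on strict valuations only, as in \cite{BM24}. For more agents we also impose them when some agents want nothing. Our mechanisms meet this stronger requirement.

\begin{theorem}\label{thm:upper}
Let $m\geq n\geq 2$, $q=\lceil m^{1/3}\rceil$, and $\tau=\lceil (n+2)\log_2 m\rceil$. There is a mechanism that is truthful on all monotone valuations, neutral on valuations that are strict or zero, and $\rho$-MMS on subadditive valuations, where
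\[
\rho=\frac{1}{q^2+q+1}\quad\text{for }n=2,
\qquad
\rho=\frac{1}{4(n^2\tau)^{n-1}q^2}\quad\text{for }n\geq 3 .
\]
\end{theorem}

\paragraph{Proof outline.}
To prove Theorem~\ref{thm:lower} we give two agents the same preference, each under her own labeling of the goods. By neutrality, the sets that one agent can obtain form a fixed family when written in the labels of the other. We are free to choose how the two labelings are matched.

The preference is a priority list of target sets. The agents cannot both win a contest over their first target, and this yields labels that make targets of the loser unattainable. We use them to push the loser down to the small targets at the end of her list. Fairness forces the winner to yield to these small targets, which produces one label that blocks the winner's targets, and then three. With three blocking labels on each side, we can steer both agents to the same good.

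\subsection{Implications of Our Main Results}

\subsubsection{The Cost of Each Condition}

The two theorems determine the optimal ratio for two agents.

\begin{corollary}\label{cor:two}
Consider two agents with coverage, submodular, XOS, or subadditive valuations. The best MMS ratio of a truthful mechanism that is neutral on strict valuations is $\Theta(m^{-2/3})$.
\end{corollary}

For every fixed $n\geq 3$, with neutrality required on valuations that are strict or zero, the best ratio for these classes is $m^{-2/3+o(1)}$. Thus the bound of \cite{BM24} fails by a polynomial factor without non-bossiness, but a polynomial impossibility remains. A complementary example shows that it depends on neutrality.

\begin{proposition}\label{prop:tree}
For two agents with subadditive valuations over $m\geq2$ goods, there is a truthful mechanism (which uses the names of the goods) that is $\frac{1}{\lceil\log_2 m\rceil+1}$-MMS.
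\end{proposition}

For two agents and any of the four classes, the picture is as follows.

\begin{center}
\begin{tabular}{lll}
Requirements & Best MMS ratio & Source\\ \hline
truthful, neutral, non-bossy & $\Theta(1/m)$ & \cite{BM24}\\
truthful, neutral & $\Theta(m^{-2/3})$ & Corollary~\ref{cor:two}\\
truthful & $\Omega(1/\log m)$ & Proposition~\ref{prop:tree}
\end{tabular}
\end{center}

The MMS does not depend on the names of the goods, so neutrality may seem a harmless assumption. For these classes, an arbitrary numbering of the goods reduces the loss from polynomial to logarithmic.

\subsubsection{Technical Contributions}

\paragraph{An impossibility without a characterization.}
The proofs in \cite{BM24} rely on the fact that the allocation is unchanged when agents raise their own bundles in their preferences. This fails for bossy mechanisms. We work directly with the sets that an agent can obtain, and assume nothing about their structure.

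\paragraph{Keeping the exponent with more agents.}
If $n-1$ agents reserve one good each, the first picker may have about $q^{n-1}$ fallback sets, so the direct extension of the example has an exponent that deteriorates with $n$. We use the first picker's report to color the goods with $q$ colors, and let later pickers react only to the \emph{colors} of the reserved goods. Each agent then has only $q$ ways to influence those pickers.

\subsection{Future Work}

We do not prove Theorem~\ref{thm:lower} for $n\geq3$ when the conditions are imposed on strict profiles alone. Such a proof cannot rely on the guarantees of only two fixed agents. Indeed, one can give a third agent nothing, number the goods by her ranking, and apply Proposition~\ref{prop:tree} to the first two. On strict profiles this is truthful and neutral. We also leave open whether the logarithmic factors in Theorem~\ref{thm:upper} are needed for $n\geq 3$, and whether a polynomial impossibility holds for gross substitutes valuations.

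\subsection{Related Work}

\subsubsection{Mechanism Design for Indivisible Goods}

The closest work is \cite{BM24}, which extends characterizations of Svensson \cite{Sve99} and P\'apai \cite{Pap00}. All three assume non-bossiness. Chernulich and Yenmez \cite{CY26} show that non-bossiness cannot be dropped from an impossibility for envy-freeness up to one good, using a rule in which one agent's ranking divides the goods into pools. Our coloring uses one report in a similar way.

Several of our tools are standard. Describing a truthful mechanism by the outcomes an agent can reach is the option-set method \cite{BP90}. Our count of fallback sets is the bounded search tree argument used for representative sets \cite{Mon85}, and the random coloring is in the spirit of color-coding \cite{AYZ95}. Lemma~\ref{lem:coverage} is a variant of the observation of Chambers and Echenique \cite{CE09} that supermodularity places no ordinal restriction on strictly monotone preferences.

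\subsubsection{Fair Allocation of Indivisible Goods}

Amanatidis, Birmpas, and Markakis \cite{ABM16} initiated the study of truthful MMS approximation. For two additive agents, when all goods must be allocated, Amanatidis et al.\ \cite{ABCM17} showed that the best ratio is $1/\lfloor m/2\rfloor$. Disposal is therefore necessary for our two-agent mechanisms. Barman and Verma \cite{BV21} rule out exact MMS for truthful, Pareto-efficient, and \emph{index-oblivious} mechanisms on matroid-rank valuations. Index-obliviousness is a form of neutrality that allows ties.

For additive agents, randomized mechanisms that are truthful in expectation guarantee ex post a fraction $\Omega(1/\log n)$ \cite{BFM26}, and even a constant fraction \cite{MTW26}. Babaioff and Frosh \cite{BF26} prove impossibilities for such mechanisms that allow disposal and assume neither neutrality nor non-bossiness. Their bounds are constants, such as $2/3$ for two agents.

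\section{The Model}

\subsection{Valuations}

There is a set $\MM$ of $m$ goods and there are $n$ agents. A \emph{valuation} is a monotone function $v:2^{\MM}\to\mathbb{R}_{\geq0}$ with $v(\emptyset)=0$. It is \emph{strict} if distinct sets have distinct values. A strict valuation induces a \emph{strict monotone preference}, that is, a linear order on $2^{\MM}$ in which every set is ranked above its proper subsets. One example is the \emph{lexicographic} preference, induced by the additive valuation that gives value $2^{-k}$ to the $k$-th good.

A valuation is \emph{subadditive} if $v(S\cup T)\leq v(S)+v(T)$ for all $S,T$. It is a \emph{coverage} valuation if every good covers a subset of some finite universe with non-negative weights, and $v(S)$ is the total weight covered by $S$. We use the standard inclusions
\[
\text{additive}\subseteq\text{coverage}\subseteq\text{submodular}\subseteq\text{XOS}\subseteq\text{subadditive}.
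\]
For a permutation $\pi$ of $\MM$, let $v^\pi(S)=v(\pi^{-1}(S))$. A class is \emph{permutations-closed} if it is closed under all the maps $v\mapsto v^\pi$. Finally, $\MMS(v,n)$ is the maximum of $\min_k v(S_k)$ over partitions $(S_1,\ldots,S_n)$ of $\MM$.

\subsection{Mechanisms}

A \emph{mechanism} $f$ maps each profile $\vec v=(v_1,\ldots,v_n)$ to pairwise disjoint bundles $f_1(\vec v),\ldots,f_n(\vec v)\subseteq\MM$.

\begin{definition}
Let $\WW$ be a permutations-closed class. On $\WW$, mechanism $f$ is
\begin{itemize}
\item \emph{truthful} if $v_i(f_i(\vec v))\geq v_i(f_i(v_i',v_{-i}))$ for every $v_i'\in\WW$;
\item \emph{neutral} if $f_i(v_1^\pi,\ldots,v_n^\pi)=\pi(f_i(\vec v))$ for every permutation $\pi$;
\item \emph{$\rho$-MMS} if $v_i(f_i(\vec v))\geq\rho\cdot\MMS(v_i,n)$;
\end{itemize}
in each case for every $\vec v\in\WW^n$ and every agent $i$.
\end{definition}

\subsection{Attainable Sets}

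\begin{definition}
A set $S$ is \emph{attainable} for agent $i$ against $v_{-i}$ if $S\subseteq f_i(v_i',v_{-i})$ for some $v_i'\in\WW$.
\end{definition}

\begin{claim}\label{cl:menu}
Let $f$ be truthful and neutral on $\WW$. Subsets of attainable sets are attainable, and each agent receives an attainable set of maximum value. Moreover, $S$ is attainable against $v_{-i}$ if and only if $\pi(S)$ is attainable against $v_{-i}^\pi$.
\end{claim}

\begin{proof}
The first statement holds by definition. If $S\subseteq f_i(v_i',v_{-i})$, then monotonicity and truthfulness give $v_i(S)\leq v_i(f_i(\vec v))$, and neutrality gives $\pi(S)\subseteq f_i((v_i')^\pi,v_{-i}^\pi)$. For the converse, apply $\pi^{-1}$.
\end{proof}

\section{An Impossibility for Strict Preferences}\label{sec:ordinal}

In this section we prove the core of Theorem~\ref{thm:lower}. Its conclusion concerns only the sizes of attainable sets. In particular, it applies to ordinal mechanisms on the domain of all strict monotone preferences.

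\begin{theorem}\label{thm:core}
Let $m\geq1000$ and $q=\lceil m^{1/3}\rceil$. Let $\WW$ be a permutations-closed class of strict valuations that induces every strict monotone preference. Let $f$ be a mechanism for two agents that is truthful and neutral on $\WW$. Then for some agent, against some report of the other agent, one of the following fails.
\begin{itemize}
\item[\textup{(A1)}] Every set of $q-5$ goods contains an attainable singleton.
\item[\textup{(A2)}] Every set of $q^2-2$ goods contains an attainable set of $3$ goods.
\item[\textup{(A3)}] Every set of at least $m/2$ goods contains an attainable set of $6q$ goods.
\end{itemize}
\end{theorem}

For the rest of the section, assume that (A1)--(A3) hold for both agents against all reports. We define one preference (Section~\ref{sec:pref}), find labels that block each agent (Sections~\ref{sec:block2} and~\ref{sec:block1}), and then exhibit a good that is allocated twice (Section~\ref{sec:final}).

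\subsection{The Hard Preference}\label{sec:pref}

Let $s=2q+2$. We name the $m$ elements of $\MM$ as follows, and in this role we call them \emph{labels}. The $q^2+3q+6$ \emph{special} labels are
\[
a_0,\ldots,a_{q-1};\qquad e_{i,j}\ \ (i,j\in[q]);\qquad d_1,\ldots,d_s;\qquad t_1,t_2,t_3;\qquad z .
\]
All other labels are \emph{ordinary}, and they form a set $\Omega$. It consists of labels $b_0,\ldots,b_q$ and $c_1,\ldots,c_q$, and a \emph{pool} $P$ holding the rest. Since $m\leq q^3$, we can split $P$ into sets $P_{i,j}$ ($i,j\in[q]$) of size at most $q$. The assumption $m\geq1000$ implies $q\geq10$ and
\begin{equation}\label{eq:room}
m\geq 2(q^2+3q+6)+10q+7 .
\end{equation}
In particular, $|P|=m-(q^2+5q+7)\geq m/2$. For $i,j\in[q]$ define
\begin{align*}
E_{i,j}&=\{a_0,\ldots,a_{i-1}\}\cup\{e_{i,1},\ldots,e_{i,j}\}\cup\{d_1,\ldots,d_{s-i-j}\},\\
G_{i,j}&=\{b_0,\ldots,b_{i-1}\}\cup\{c_1,\ldots,c_{j-1}\}\cup\{d_1,\ldots,d_s\}\cup P_{i,j}.
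\end{align*}
Each $E_{i,j}$ consists of exactly $s$ special labels, including $a_0,d_1,d_2$. Each $G_{i,j}$ contains $b_0$ and has at most $5q+1$ labels.

The \emph{targets} are the following sets, in this order:
\begin{enumerate}
\item the sets $E_{i,j}$, in decreasing lexicographic order of $(i,j)$, starting with $E_{q,q}$;
\item the sets $G_{i,j}$, in decreasing lexicographic order of $(i,j)$;
\item the set $\{t_1,t_2,t_3\}$;
\item the set $\{z\}$.
\end{enumerate}
Rank all sets by the earliest target they contain, with earlier being better and with sets that contain no target last. Break ties by a fixed lexicographic preference. This preference is strict and monotone, so some $v\in\WW$ induces it.

\paragraph{Profiles as matchings.}
We only use profiles $(v\circ\lambda_1,v\circ\lambda_2)$, where $\lambda_1,\lambda_2$ are permutations of $\MM$. We write a good $g$ as the pair $(\lambda_1(g),\lambda_2(g))$ of its \emph{first} and \emph{second} labels. Agent 1 reads her targets in first labels, and agent 2 reads hers in second labels. Every perfect matching between first and second labels arises from such a profile.

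Let $\FF_k$ be the family of sets attainable for agent $k$ against the report $v$. Both families are closed under taking subsets and satisfy (A1)--(A3). By Claim~\ref{cl:menu}, the following hold in every one of our profiles.
\begin{itemize}
\item A set of goods is attainable for agent 1 if and only if its \emph{second} labels form a member of $\FF_1$. It is attainable for agent 2 if and only if its \emph{first} labels form a member of $\FF_2$.
\item If an agent has an attainable target, her bundle contains her earliest attainable target. Indeed, her bundle is at least as good as that target, and every target it contains is attainable.
\end{itemize}

To \emph{complete} a partial matching, match every unmatched special label, on either side, to an unmatched ordinary label, and match the rest arbitrarily. We never prescribe more than $10q+7$ pairs, so by \eqref{eq:room} this is always possible.

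\subsection{Blocking the Second Agent}\label{sec:block2}

\begin{lemma}\label{lem:first}
For some $k\in\{1,2\}$, no member of $\FF_k$ consists of one label of $E_{q,q}$ and $s-1$ ordinary labels.
\end{lemma}

\begin{proof}
Otherwise there are $x,y\in E_{q,q}$ and sets $T,U\subseteq\Omega$ of size $s-1$ with $\{y\}\cup T\in\FF_1$ and $\{x\}\cup U\in\FF_2$. Prescribe the pair $(x,y)$. Match the first labels $E_{q,q}\setminus\{x\}$ with the second labels $T$, and the first labels $U$ with the second labels $E_{q,q}\setminus\{y\}$. This is a matching because $E_{q,q}\cap\Omega=\emptyset$. After completing it, the first target of each agent is attainable for her. Both agents receive the good $(x,y)$, a contradiction.
\end{proof}

Our assumptions are symmetric in the agents, so from now on we assume that Lemma~\ref{lem:first} holds with $k=2$. We say that a second label is \emph{pinned} if it is matched to a first label from $E_{q,q}$.

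\begin{claim}\label{cl:pin}
Suppose that every special second label, other than possibly $a_0,t_1,t_2,t_3,z$, is matched to an ordinary first label.
\begin{enumerate}
\item If $a_0$ is pinned, no target $E_{i,j}$ is attainable for agent 2.
\item If a label $b_h$ or $c_h$ is pinned, no target containing it is attainable for agent 2.
\end{enumerate}
\end{claim}

\begin{proof}
In the first case, the first labels of the target are one label of $E_{q,q}$ and $s-1$ ordinary labels. In the second case, the target is some $G_{i,j}$, and the same is true of its subset consisting of the pinned label and $d_1,\ldots,d_{s-1}$. Lemma~\ref{lem:first} applies in both cases.
\end{proof}

\subsection{Blocking the First Agent}\label{sec:block1}

By pinning $a_0$ and $b_0$ we can send agent 2 to her last two targets. We now show that agent 1 has to yield to them.

\begin{definition}
A label $y\in\{t_1,t_2,t_3,z\}$ is a \emph{blocker} if no member of $\FF_1$ consists of $y$ and $s-1$ labels from $\Omega\cup\{a_0\}$.
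\end{definition}

The definition allows $a_0$ because pinning it places it inside the first target of agent 1. We keep $e_{q,q-1}$ and $e_{q,q}$ available for pinning, and call the other $q^2-2$ labels $e_{i,j}$ \emph{sites}. The \emph{row} of $e_{i,j}$ is $i$. Let $X_0=\{e_{q,q-4},e_{q,q-3},e_{q,q-2}\}$.

\begin{lemma}[Blocking Lemma]\label{lem:block}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] If $X_0\notin\FF_2$, then $z$ is a blocker.
\item[\textup{(b)}] Let $X\in\FF_2$ be a set of three sites. If $X$ meets row $q$, or if $z$ is a blocker, then $t_1,t_2,t_3$ are all blockers.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin by choosing a label $y$, a site $e_{i,j}$, and a few pairs.

For (a), let $y=z$ and $i=q$. By (A1) there is $j\leq q-5$ with $\{e_{q,j}\}\in\FF_2$. Prescribe $(e_{q,j},z)$, and match the first labels $X_0$ with the second labels $t_1,t_2,t_3$.

For (b), let $y$ be any of $t_1,t_2,t_3$. Let $i$ be the largest row that $X$ meets, and let $j$ be the smallest index with $e_{i,j}\in X$. Match the first labels $X$ with the second labels $t_1,t_2,t_3$ so that $(e_{i,j},y)$ is a pair.

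In both cases let $g=(e_{i,j},y)$. The first labels used so far are sites in rows at most $i$, and $e_{i,j}$ is the only one of them in $E_{i,j}$. If $i<q$, then we are in case (b), and $z$ is a blocker that is still unmatched.

Suppose that $y$ is not a blocker, so $\{y\}\cup T\in\FF_1$ for some $T\subseteq\Omega\cup\{a_0\}$ of size $s-1$. Add the following pairs.
\begin{enumerate}
\item Match the first labels $E_{i,j}\setminus\{e_{i,j}\}$ with the second labels $T$. Use the pair $(d_1,a_0)$ if $a_0\in T$, and the pair $(d_2,b_0)$ if $b_0\in T$.
\item Add $(e_{q,q},a_0)$ if $a_0\notin T$, and add $(e_{q,q-1},b_0)$ if $b_0\notin T$.
\item If $i<q$, add $(a_i,z)$.
\end{enumerate}
The first labels in steps 2 and 3 are not sites and do not lie in $E_{i,j}$, so no label is used twice. Complete the matching. We show that both agents receive $g$.

\emph{Agent 2.} The hypothesis of Claim~\ref{cl:pin} holds, and $a_0$ and $b_0$ are pinned. Hence none of her $E$-targets or $G$-targets is attainable. In case (a), her target $\{t_1,t_2,t_3\}$ is not attainable and her target $\{z\}$ is. In case (b), her target $\{t_1,t_2,t_3\}$ is attainable. Either way she receives $g$.

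\emph{Agent 1.} Her target $E_{i,j}$ has second labels $\{y\}\cup T$, so it is attainable. Consider an earlier target $E_{i',j'}$. If $i'=i$, then $j'>j$ and this target also contains $g$. If $i'>i$, then it contains the good $(a_i,z)$ and no site of a row at most $i$. Its other $s-1$ goods were thus matched in step 1, in step 2, or in the completion, and their second labels lie in $\Omega\cup\{a_0\}$. Since $z$ is a blocker, this target is not attainable. So her earliest attainable target contains $g$.

This contradiction shows that $y$ is a blocker.
\end{proof}

\begin{corollary}\label{cor:three}
The labels $t_1,t_2,t_3$ are blockers.
\end{corollary}

\begin{proof}
If $X_0\in\FF_2$, apply part (b) to $X_0$. Otherwise $z$ is a blocker by part (a). By (A2), some set of three sites belongs to $\FF_2$, and part (b) applies to it.
\end{proof}

\subsection{Proving the Impossibility}\label{sec:final}

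\begin{proof}[Proof of Theorem~\ref{thm:core}]
By (A3) there are sets $T\in\FF_1$ and $U\in\FF_2$ of size $6q$ inside $P$. Choose $x\in U$ and $y\in T$, say $x\in P_{i,j}$ and $y\in P_{k,\ell}$. Prescribe the following pairs.
\begin{enumerate}
\item The pair $(x,y)$.
\item Pairs matching the first labels $G_{i,j}\setminus\{x\}$ to distinct second labels from $T\setminus P_{k,\ell}$.
\item Pairs matching the second labels $G_{k,\ell}\setminus\{y\}$ to distinct first labels from $U\setminus P_{i,j}$.
\item The pairs $(a_0,t_1)$, $(b_i,t_2)$, $(c_j,t_3)$.
\item The pairs $(e_{q,1},a_0)$, $(e_{q,2},b_k)$, $(e_{q,3},c_\ell)$.
\end{enumerate}
Steps 2 and 3 each need at most $5q$ labels, and at least $5q$ are available. No label is used twice, since $G_{i,j}\cap P=P_{i,j}$ and $b_i,c_j\notin G_{i,j}$, and likewise for $G_{k,\ell}$. Complete the matching.

\emph{Agent 1.} The second labels of each of her $E$-targets are $t_1$ and $s-1$ labels from $\Omega\cup\{a_0\}$. Each $G$-target before $G_{i,j}$ contains $b_i$ or $c_j$, whose second labels are $t_2$ and $t_3$. It also contains $d_1,\ldots,d_{s-1}$, whose second labels are ordinary. By Corollary~\ref{cor:three}, none of these targets is attainable. The second labels of $G_{i,j}$ lie in $T$, so this is her earliest attainable target.

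\emph{Agent 2.} The hypothesis of Claim~\ref{cl:pin} holds, and $a_0,b_k,c_\ell$ are pinned. Every target before $G_{k,\ell}$ contains one of these labels, so it is not attainable. The first labels of $G_{k,\ell}$ lie in $U$, so this is her earliest attainable target.

Both agents receive $(x,y)$, a contradiction.
\end{proof}

\section{Implications for Fair Division}\label{sec:fair}

To apply Theorem~\ref{thm:core} we need the following fact, which is proved in Appendix~\ref{app:coverage}.

\begin{lemma}\label{lem:coverage}
The class $\CC_{\neq}$ induces every strict monotone preference.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $n\geq3$, fix the reports of agents $3,\ldots,n$ to be zero. The zero valuation is invariant under permutations. So for every $n\geq2$ we obtain a mechanism for agents 1 and 2 that is truthful and neutral on $\CC_{\neq}$ and gives each of them at least $\rho\cdot\MMS(v_i,n)$.

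Fix one of the two agents, a report of the other, and a set $S$. Let $w$ be the additive valuation that gives value $2^{-k}$ to the $k$-th good. For $0<\varepsilon<1$, the valuation $u(A)=|A\cap S|+\varepsilon w(A)$ is strict and additive, and $\MMS(u,n)\geq\lfloor |S|/n\rfloor$. By reporting $u$, the agent therefore gets at least $\rho\lfloor |S|/n\rfloor-\varepsilon$ goods of $S$. As $\varepsilon$ is arbitrary, $S$ contains an attainable set of size at least $\rho\lfloor |S|/n\rfloor$.

Suppose that $\rho\geq13n\cdot m^{-2/3}$. Then (A1) holds once $q-5\geq n$. As $m$ grows,
\[
\rho\Big\lfloor\frac{q^2-2}{n}\Big\rfloor\geq13-o(1),
\qquad
\rho\Big\lfloor\frac{m}{2n}\Big\rfloor\geq(6.5-o(1))\,q .
\]
So (A2) and (A3) also hold for large $m$. By Lemma~\ref{lem:coverage}, this contradicts Theorem~\ref{thm:core}.
\end{proof}

The proof uses neutrality only for the bundles of the two strict agents. It therefore also applies, for every fixed $n$, to truthful mechanisms on the full coverage class that are index-oblivious \cite{BV21}, meaning that renaming the goods preserves each agent's \emph{value}. For a strict agent, equal values force equal bundles.

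\section{Truthful and Neutral Mechanisms}\label{sec:mech}

We now prove Theorem~\ref{thm:upper}. We describe the mechanisms for strict monotone preferences, and treat ties and zero reports in Section~\ref{sec:ties}. Each mechanism gives every agent her favorite set from a \emph{menu} that does not depend on her own report, so it is truthful. Fairness will follow from the next claim.

\begin{claim}\label{cl:cover}
Suppose that $N$ sets from the menu of a subadditive agent cover all but at most $n-1$ goods. Then she receives at least $1/N$ of her MMS.
\end{claim}

\begin{proof}
Some bundle of her maximin partition contains no uncovered good. By monotonicity and subadditivity, its value is at most the sum of the values of the $N$ sets.
\end{proof}

For a set $X$, let $D_j(X)$ be the favorite set of agent $j$ among the subsets of $\MM\setminus X$ of size at most $q$.

\subsection{Two Agents}

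Let $r$ be the favorite good of agent 2, and let $K=\bigcup_{g\in\MM}D_1(\{g\})$. Agent 1 receives $D_1(\{r\})$. Agent 2 receives the better of $\{r\}$ and $\MM\setminus K$.

The bundle of agent 1 avoids $r$ and lies in $K$, so the bundles are disjoint. The menu of agent 1 consists of the sets of size at most $q$ that avoid $r$, and $q^2$ of them cover $\MM\setminus\{r\}$. The menu of agent 2 consists of all singletons and $\MM\setminus K$, and $|K|+1$ of them cover $\MM$. Since $D_1(\{g\})=D_1(\emptyset)$ whenever $g\notin D_1(\emptyset)$, we have $|K|\leq q^2+q$. Claim~\ref{cl:cover} gives the ratio $1/(q^2+q+1)$. The mechanism is defined from the preferences alone, so it is neutral.

If agent 1 is additive, then $|K|\leq q+1$, and taking $q=\lceil\sqrt m\rceil$ instead gives the ratio $\Omega(m^{-1/2})$. So, unlike the bound of \cite{BM24}, Theorem~\ref{thm:lower} does not hold for the additive class.

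\subsection{Any Number of Agents}

We first color the goods using only the report of agent 1.

\begin{lemma}\label{lem:color}
There is a coloring $\chi:\MM\to[q]$ such that each color has at most $\tau q^2$ goods, and each set $D_1(Z)$ with $|Z|\leq n-1$ has at most $\tau$ goods of each color.
\end{lemma}

\begin{proof}
Split $\MM$ into at most $\min\{m,q^2\}$ blocks of size at most $q$. Together with the sets $D_1(Z)$, these are at most $m+m^{n-1}+1\leq3m^{n-1}$ sets of size at most $q$. Color the goods independently and uniformly. A given set has more than $\tau$ goods of a given color with probability at most
\[
\binom{q}{\tau+1}q^{-(\tau+1)}\leq\frac1{(\tau+1)!}\leq2^{-\tau}\leq m^{-(n+2)} .
\]
A union bound over the sets and the $q\leq m$ colors gives a failure probability of at most $3/m^2<1$.
\end{proof}

List the goods in the order in which agent 1 ranks them as singletons. Among the colorings that satisfy the lemma, let $\chi$ be the one whose sequence of colors is lexicographically first. This choice does not use the names of the goods.

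For a vector of colors $\gamma=(\gamma_2,\ldots,\gamma_n)$, let $B_1(\gamma)$ be the union of the sets $D_1(Z)$ over all $Z$ with $|Z|\leq n-1$ and $\chi(Z)\subseteq\{\gamma_2,\ldots,\gamma_n\}$.

\begin{lemma}\label{lem:few}
For every $\gamma$ we have $|B_1(\gamma)|\leq(n\tau)^{n-1}q$.
\end{lemma}

\begin{proof}
Given such a set $Z$, start with $Y=\emptyset$. As long as $D_1(Y)$ meets $Z$, add a good of $D_1(Y)\cap Z$ to $Y$. After at most $n-1$ additions, $Y\subseteq Z$ and $D_1(Y)$ avoids $Z$, so $D_1(Y)=D_1(Z)$. At each step the process either stops or adds one of the at most $(n-1)\tau$ goods of $D_1(Y)$ whose color appears in $\gamma$. Over all $Z$, it therefore has at most $((n-1)\tau+1)^{n-1}\leq(n\tau)^{n-1}$ outcomes.
\end{proof}

Let $L_i$ be the set of the $n$ favorite goods of agent $i$. We define sets $X_j(\gamma)$ and $B_j(\gamma)$ for $j=2,\ldots,n$ in turn, for every vector of colors $\gamma=(\gamma_{j+1},\ldots,\gamma_n)$. For $i<j$, let $\Gamma_{i,j}(\gamma)$ be the set of vectors $(\gamma_{i+1},\ldots,\gamma_n)$ that extend $\gamma$ and satisfy $\gamma_h\in\chi(L_h)$ for $i<h<j$. The coordinate $\gamma_j$ is unrestricted, so $|\Gamma_{i,j}(\gamma)|\leq n^{n-2}q$. Let
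\begin{align*}
X_j(\gamma)&=\chi^{-1}(\{\gamma_{j+1},\ldots,\gamma_n\})\ \cup\ \bigcup_{i<j}L_i\ \cup\ \bigcup_{i<j}\ \bigcup_{\gamma'\in\Gamma_{i,j}(\gamma)}B_i(\gamma'),\\
B_j(\gamma)&=D_j(X_j(\gamma)).
\end{align*}
By induction, the function $X_j(\cdot)$ depends only on the reports of agents $1,\ldots,j-1$. Since $|B_i(\gamma')|\leq q$ for $i\geq2$, Lemmas~\ref{lem:color} and~\ref{lem:few} give
\begin{equation}\label{eq:size}
|X_j(\gamma)|\leq n\tau q^2+n^2+n\cdot n^{n-2}q\cdot(n\tau)^{n-1}q\leq3(n^2\tau)^{n-1}q^2 .
\end{equation}

\paragraph{The mechanism.}
\begin{enumerate}
\item For $j=n,n-1,\ldots,1$, let $r_j$ be the favorite good of agent $j$ outside $Z_j=\{r_{j+1},\ldots,r_n\}$.
\item Let $X_1^*=Z_1$, and let $X_j^*=X_j(\chi(r_{j+1}),\ldots,\chi(r_n))$ for $j\geq2$.
\item Agent $j$ receives the better of $\{r_j\}$ and $D_j(X_j^*)$.
\end{enumerate}

\begin{lemma}\label{lem:general}
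On strict valuations, this mechanism outputs disjoint bundles and is truthful and neutral. It gives every subadditive agent at least $1/(4(n^2\tau)^{n-1}q^2)$ of her MMS.
\end{lemma}

\begin{proof}
\emph{Disjointness.} Note that $r_h\in L_h$ for every $h$, as $|Z_h|\leq n-1$. Let $i<j$. Then $r_i\neq r_j$, $r_j\in X_i^*$, and $r_i\in L_i\subseteq X_j^*$. The vector $\gamma'=(\chi(r_{i+1}),\ldots,\chi(r_n))$ belongs to $\Gamma_{i,j}(\chi(r_{j+1}),\ldots,\chi(r_n))$, so $D_i(X_i^*)\subseteq B_i(\gamma')\subseteq X_j^*$. Hence both candidate bundles of agent $i$ are disjoint from both candidate bundles of agent $j$.

\emph{Truthfulness.} The menu of agent $j$ consists of the singletons outside $Z_j$ and the sets of size at most $q$ outside $X_j^*$. Neither $Z_j$ nor $X_j^*$ depends on her report. In particular, the menu of agent 1 does not involve $\chi$.

\emph{Neutrality.} Every object above, including $\chi$, is defined from the preferences alone.

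\emph{Fairness.} The set $\MM\setminus Z_j$ is covered by the singletons of $X_j^*\setminus Z_j$ and at most $q^2$ further sets from the menu. Apply \eqref{eq:size} and Claim~\ref{cl:cover}.
\end{proof}

\subsection{Ties and Zero Reports}\label{sec:ties}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Agents who report the zero valuation receive nothing. Refine every other report to a strict monotone preference, breaking ties by a fixed lexicographic preference. Run the mechanism above for the $n'$ remaining agents, in their original order. If $n'=1$, the remaining agent receives $\MM$.

All non-zero reports of an agent face the same menu, and her true report selects a set of maximum value from it. Reporting zero yields nothing, and an agent whose valuation is zero cannot gain. So the mechanism is truthful. If all reports are strict or zero, no ties are broken, so it is neutral on these profiles. Finally, $\MMS(v,n')\geq\MMS(v,n)$, and the ratio proved for $n'$ agents is at least the ratio claimed for $n$.
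\end{proof}

The example showing that neutrality is needed in Theorem~\ref{thm:lower} is given in Appendix~\ref{app:tree}.

\appendix

\section{Missing Proof from Section~\ref{sec:fair}}\label{app:coverage}

\begin{proof}[Proof of Lemma~\ref{lem:coverage}]
Given a strict monotone preference, let $k(S)$ be the number of sets ranked below $S$, and let $u(S)=2^{-k(S)}$. Then $v=1-u$ is a strict valuation that induces the preference. Define
\[
w(T)=\sum_{R\supseteq T}(-1)^{|R\setminus T|}u(R).
\]
The proper supersets of $T$ have distinct values of $k$, all larger than $k(T)$. Their $u$-values thus sum to less than $u(T)$, and $w(T)>0$. By M\"obius inversion $u(S)=\sum_{T\supseteq S}w(T)$, so
\[
v(S)=u(\emptyset)-u(S)=\sum_{T\not\supseteq S}w(T).
\]
This is the coverage valuation on the universe $2^{\MM}$, with weights $w$, in which good $g$ covers the sets $T$ with $g\notin T$.
\end{proof}

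\section{Necessity of Neutrality: Proof of Proposition~\ref{prop:tree}}\label{app:tree}

\begin{proof}
Fix a rooted tree of depth $\lceil\log_2m\rceil$ in which every internal node has two children and the leaves are the goods. Identify each node with the set of goods below it. Refine the reports to strict monotone preferences as in Section~\ref{sec:ties}.

List the nodes in decreasing order of agent $i$'s preference. Every node comes after its parent. The \emph{path} of agent $i$ is the longest prefix of the list in which each node after the root is a child of the previous one. Let $C_i$ be its last node. Her \emph{side nodes} are the siblings of the non-root nodes of her path. The first node of the list after the path has its parent on the path, and by maximality that parent is not $C_i$. Hence her favorite node off her path is one of her side nodes.

Agent 1 receives her favorite among $C_2$ and the side nodes of agent 2. Agent 2 receives her favorite among the children of $C_1$ (if there are any) and the side nodes of agent 1. Each menu depends only on the other agent's report, so the mechanism is truthful. Each menu consists of at most $\lceil\log_2m\rceil+1$ pairwise disjoint nodes that cover all but at most one good, so Claim~\ref{cl:cover} gives the ratio.

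It remains to check that the bundles are disjoint. A menu contains at most one node of the choosing agent's path, and she takes that node if it is there.
\begin{itemize}
\item If $C_1\cap C_2=\emptyset$, the paths split at some node. Each agent takes the child of that node that lies on her own path.
\item If $C_1\subseteq C_2$, agent 1 takes $C_2$. The menu of agent 2 consists of all her own side nodes and some proper descendants of $C_2$. She takes one of her side nodes, which is disjoint from $C_2$.
\item If $C_2\subsetneq C_1$, agent 2 takes a child of $C_1$. The menu of agent 1 consists of all her own side nodes and some proper descendants of $C_1$. She takes one of her side nodes, which is disjoint from $C_1$.\qedhere
\end{itemize}
\end{proof}

\end{document}
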